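\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb F}
\newcommand{\T}{\mathbb T}
\newcommand{\Fr}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Subtract-a-Square Without Carries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cold positions of the game subtract-a-square form the greedy square-difference-free set. Experiments of Eppstein suggest that this set imitates Ruzsa's digit construction and is unexpectedly dense. We prove results of this kind when the integers are replaced by the polynomials over a finite field of odd order $q=p^e$. For $q=p^2$ we give a digit formula for all nim-values; exactly $N^{3/4}$ of the first $N=q^{2n}$ positions are cold. When only squares of monic polynomials may be subtracted, we determine the cold positions for every odd~$q$. Our main result is that, if $q\equiv1\pmod 4$ and $q>256$, these positions are essentially extremal: for every $N$, no subset of the first $N$ positions without a move between its members is larger by more than a factor of $1+O(q^{-1/8})$. The same method gives a Furstenberg--S\'ark\"ozy theorem with matching upper and lower bounds. For $q=3^e$ with $e\ge10$ even, the largest set of polynomials of degree less than $2n$, no two differing by the square of a monic polynomial, has density $(1+O(q^{-1/8}))\,3^{-n}$, uniformly in~$n$. For sets avoiding all square differences, with $q\equiv1\pmod4$, we obtain the upper bound $N^{15/16+o(1)}$, whose exponent does not depend on~$q$.
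\end{abstract}

\section{Introduction}

In \emph{subtract-a-square}, two players alternately remove a positive square number of tokens from a heap, and a player who cannot move loses~\cite{Golomb}. As in other impartial games, each position has a \emph{nim-value}, which determines how to play it, alone or together with other heaps~\cite{Sprague,Grundy}. The nim-values are characterized by two properties: no move preserves the value, and from each position every smaller value can be reached in one move. Positions of value zero are called \emph{cold}. Call a set of positions \emph{independent} if no move leads from one of its members to another. Then the cold positions form the unique independent set into which every other position has a move. Equivalently, they are what one gets by scanning the positions in increasing order and greedily building an independent set.

The independent sets of subtract-a-square are the \emph{square-difference-free} sets of number theory. Furstenberg~\cite{Furstenberg} and S\'ark\"ozy~\cite{Sarkozy} proved that such a set contains $o(N)$ of the first $N$ integers. Quantitative forms of their theorem have improved rapidly~\cite{GS,FL}, and a recent preprint gives the bound $O(N^{1-c})$ for some $c>0$~\cite{OpenAI}. In the other direction, Ruzsa~\cite{Ruzsa} built examples of size about $N^{0.733}$ by restricting every second digit in a suitable base, and Krachun~\cite{Krachun} has raised the exponent above $3/4$. The true exponent is not known, nor is it known to exist.

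Eppstein~\cite{Eppstein} computed the cold positions up to $2^{30}$ and found them to be surprisingly competitive with these constructions. Their number appears to grow like $N^{0.7}$, although the lower bound that comes from greediness is only $\Omega(\sqrt N)$, and the largest nim-value appears to grow like $N^{0.35}$. Moreover, the game seems to discover Ruzsa's idea by itself: in base~5, the low-order digits of the cold positions are strongly biased in even places and unbiased in odd places. He saw a bias for the bases 5 and 13, which are $1$ modulo~4, but not for~7, and asked for an explanation of the patterns and of the density. Green and Sawhney~\cite{GS} have also pointed to the rigorous analysis of the greedy sequence as an open problem.

Can a game of this type be proved to follow a digit rule? And can the greedy set be more than competitive, and actually be as large as possible? We show that both things happen in the usual carry-free model of the integers, the ring $\F_q[t]$, where $q=p^e$ is odd. We read the base-$q$ digits of a heap size as the coefficients of a polynomial, and allow the square of a polynomial to be subtracted whenever this makes the heap smaller. In the \emph{unrestricted game} any nonzero square may be used. In the \emph{monic game} it must be the square of a monic polynomial, the customary analogue of a positive integer. In the \emph{prime-field game}, defined for even~$e$, its leading coefficient must belong to~$\F_p$. We prove the following results.

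\begin{itemize}
\item In the prime-field game, and in the unrestricted game with $q=p^2$, the nim-value of a heap is found by writing its size in base~$q^2$, reducing each digit modulo~$p$, and reading the result in base~$p$. In the monic game, for every odd~$q$, a heap is cold exactly when all of these reduced digits are even (Theorem~\ref{thm:values}).

\item In the monic game with $q\equiv1\pmod4$ and $q>256$, and in the prime-field game with $e\ge10$, the cold positions are a largest independent set up to a constant factor, in every initial range of positions. The factor is independent of the range and tends to $1$ as $q$ grows (Theorem~\ref{thm:main}).

\item In particular, let $q=3^e$ with $e\ge10$ even. Among the $N=q^{2n}$ polynomials of degree less than $2n$, the largest set in which no two differ by the square of a monic polynomial has size
\[
\bigl(1+O(q^{-1/8})\bigr)\,N^{1-1/(2e)}
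\]
(Corollary~\ref{cor:sharp}).

\item For every $q\equiv1\pmod4$, a set of these $N$ polynomials with no nonzero square difference at all has size at most $N^{15/16+o(1)}$ (Theorem~\ref{thm:all}).
\end{itemize}
All constants in the $O$-notation of our results are absolute.

The Furstenberg--S\'ark\"ozy problem in $\F_q[t]$ was studied by L\^e and Liu~\cite{LeLiu}. Green~\cite{Green} used the polynomial method to obtain the upper bound $O(N^{1-c/\log q})$, which has since been extended to other polynomials~\cite{LS,BLW}. The last of our results replaces its exponent by one that does not tend to~1 with~$q$. Naslund~\cite{Naslund} adapted Ruzsa's construction to give square-difference-free sets of size $N^{3/4}$, and our first result shows that for $q=p^2$ the greedy algorithm attains this size. We know of no earlier matching power bounds for a polynomial Furstenberg--S\'ark\"ozy problem in $\mathbb Z$ or $\F_q[t]$, apart from additive cases such as $p$th powers in characteristic~$p$.

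Our matching bounds depend on the restriction on leading coefficients. Informally, it lets a set avoid squares by controlling the leading digits of its differences, at the cost of a factor of at most $2$ or $p$ in density for each such digit. Avoiding squares by congruences costs a fixed power of $q$ for each digit, which is much more. The work lies in showing that no mixture of the two methods does substantially better. To do this we bound a weighted sum of the squared Fourier coefficients of an independent set, by an induction on its digits whose losses are summable.

Several ingredients are borrowed. The digit sets themselves are of Ruzsa's type~\cite{Ruzsa,Naslund}. The signed weights on squares in Section~\ref{sec:weights} are function field versions of those of Fan and Lott~\cite{FL}. Their positivity comes from the reality of Gauss sums, as in the work on cubes by Matolcsi and Ruzsa~\cite{MR} and by Fan, Lott, Magyar, Matolcsi, and Ruzsa~\cite{FLMMR}. Controlling Fourier coefficients at many rationals together is also central to~\cite{GS,OpenAI}.

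\section{Evaluation}

\subsection{Games without carries}

Fix a generator $\zeta$ of the multiplicative group of $\F_q$. We identify the digit $a=a_0+a_1p+\dots+a_{e-1}p^{e-1}$, where $0\le a_j<p$, with the field element $\sum a_j\zeta^j$. The map $\ell(a)=a_0$ is then a linear function from $\F_q$ to~$\F_p$. We identify the integer $\sum f_iq^i$, where $0\le f_i<q$, with the polynomial $f=\sum f_it^i$, and we order digits and polynomials as integers. Addition of polynomials is base-$p$ addition without carries.

Given a set $L$ of nonzero squares in $\F_q$, a \emph{move} replaces $f$ by $f-ch^2$, where $c\in L$, the polynomial $h$ is monic, and $f-ch^2<f$. The monic game has $L=\{1\}$, and in the unrestricted game $L$ contains all nonzero squares. The prime-field game has $L=\F_p\setminus\{0\}$; these elements are squares because $e$ is even.

If $h$ has degree $k$, then subtracting $ch^2$ leaves the coefficients above $t^{2k}$ alone, and it is a legal move exactly when the digit $f_{2k}-c$ is smaller than~$f_{2k}$. We call the numbers
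\[
u_i=\ell(f_{2i})\in\{0,1,\dots,p-1\}
\]
the \emph{key digits} of $f$. They are the base-$q^2$ digits of the heap size, reduced modulo~$p$.

\subsection{Squares with prescribed digits}

A player who changes the key digit $u_k$ has $k$ coefficients of $h$ to choose, and would like to control all $k$ lower key digits. This requires solving a system of quadratic conditions. We use Alon's Combinatorial Nullstellensatz~\cite{Alon}, in the following form: if a polynomial over $\F_p$ contains a monomial of maximum total degree in which every exponent is less than~$p$, then it is nonzero at some point with coordinates in~$\F_p$.

\begin{lemma}\label{lem:digits}
Let $Y_0,\dots,Y_{k-1}$ be nonempty subsets of $\F_p$. If $q=p$, assume also that each has at least $(p+1)/2$ elements. Then there is a monic $h\in\F_q[t]$ of degree $k$ with $\ell\bigl((h^2)_{2i}\bigr)\in Y_i$ for all $i<k$.
\end{lemma}

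\begin{proof}
The bilinear form $\ell(xy)$ is nondegenerate, so $\F_q$ has coordinates $x_1,\dots,x_e$ over $\F_p$ in which $\ell(x^2)=\sum d_jx_j^2$, with all $d_j\neq0$. Regard
\[
\Phi=\prod_{i<k}\ \prod_{y\in\F_p\setminus Y_i}\Bigl(\ell\bigl((h^2)_{2i}\bigr)-y\Bigr)
\]
as a polynomial in the coordinates of $h_0,\dots,h_{k-1}$. We need a point at which it is nonzero. Put $n_i=p-|Y_i|$. The degree of $\Phi$ is at most $2\sum n_i$, and its homogeneous part of that degree is
\[
\prod_{i<k}\Bigl(\ell(h_i^2)+2\sum_{1\le j\le i,\ i+j<k}\ell(h_{i-j}h_{i+j})\Bigr)^{n_i}.
\]
Give each coordinate of $h_i$ the weight $i^2$. Since $(i-j)^2+(i+j)^2>2i^2$ for $j\ge1$, the terms of least weight in this product are exactly the terms of $\prod_i\ell(h_i^2)^{n_i}$.

By hypothesis $n_i\le e(p-1)/2$, so we can write $n_i=n_{i1}+\dots+n_{ie}$ with $0\le n_{ij}\le(p-1)/2$. Because $n_i<p$, the monomial $\prod_jx_j^{2n_{ij}}$ has a nonzero coefficient in $(\sum d_jx_j^2)^{n_i}$. The product of these monomials, one in the coordinates of each $h_i$, is a monomial of $\Phi$ to which the Nullstellensatz applies.
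\end{proof}

\subsection{Exponential sums}

We next recall the standard setting for Fourier analysis on $\F_q[t]$; see~\cite{EH}. For a Laurent series $\theta=\sum_{i\le d}\theta_it^i$ with $\theta_d\ne0$, put $|\theta|=q^d$. Let $\omega$ be a primitive complex $p$th root of unity and put $\psi(\theta)=\omega^{\ell(\theta_{-1})}$. This character equals $1$ on polynomials, and whenever $|\theta|\le q^{-2}$. Let $\T=\{\theta:|\theta|<1\}$, with its uniform probability measure. We identify $\T$ with the Laurent series modulo polynomials. For a polynomial $f$, the integral $\int_\T\psi(\theta f)\,d\theta$ is $1$ if $f=0$ and $0$ otherwise.

A \emph{fraction} is an element $\xi=a/Q$ of $\T$, with $a$ and $Q$ coprime polynomials and $Q$ monic. Its \emph{height} is $\deg Q$, and $\Fr_k$ denotes the set of fractions of height at most~$k$. Distinct fractions of heights $d$ and $d'$ are at distance at least $q^{-d-d'}$. Therefore the \emph{arcs}
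\[
\{\theta:|\theta-\xi|<q^{-2k}\},\qquad \xi\in\Fr_k,
\]
are disjoint. Each has measure $q^{-2k}$. The normalized Gauss sum of a fraction is
\[
G(\xi)=\frac1{|Q|}\sum_{z\bmod Q}\psi(\xi z^2).
\]
It satisfies $|G(\xi)|=|Q|^{-1/2}$, because $|G(\xi)|^2$ is the average of $\psi(\xi(y^2+2yz))$ over $y$ and $z$ modulo $Q$, and the average over $z$ vanishes unless $Q$ divides~$y$.

Let $S_k(\theta)$ be the average of $\psi(\theta h^2)$ over the monic polynomials $h$ of degree~$k$. Let $J_k(\beta)=\psi(\beta t^{2k})$ if $|\beta|<q^{-2k}$, and $J_k(\beta)=0$ otherwise. The following evaluation is standard, but we include its proof.

\begin{lemma}\label{lem:sum}
For every $\theta\in\T$, we have $S_k(\theta)=\sum_{\xi\in\Fr_k}G(\xi)J_k(\theta-\xi)$.
\end{lemma}

\begin{proof}
By linear algebra, some nonzero $Q$ of degree at most $k$ makes the coefficients of $t^{-1},\dots,t^{-k}$ in $Q\theta$ vanish. After reducing to lowest terms, this gives $\theta=\xi+\beta$, where $\xi=a/Q$ has height $d\le k$ and $|\beta|<q^{-k-d}$. Every other member of $\Fr_k$ is at distance at least $q^{-k-d}$ from $\xi$, and hence from $\theta$. So it suffices to show that $S_k(\theta)=G(\xi)J_k(\beta)$.

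Write $h=Qy+z$, with $y$ monic of degree $k-d$ and $\deg z<d$. Then $|\beta(h^2-Q^2y^2)|\le q^{-2}$, so
\[
\psi(\theta h^2)=\psi(\xi z^2)\,\psi(\beta Q^2y^2).
\]
The first factor averages to $G(\xi)$. If $|\beta|<q^{-2k}$, the second is always $\psi(\beta t^{2k})$. Otherwise $|\beta|=q^{j-1-2k}$ with $1\le j\le k-d$. The coefficient of $t^{-1}$ in $\beta Q^2y^2$ then lies $j$ places below the leading one. It is a nonzero constant times $y_{k-d-j}$, plus a function of the higher coefficients of~$y$, so the second factor averages to zero.
\end{proof}

As a first application, we handle a case that Lemma~\ref{lem:digits} just misses.

\begin{lemma}\label{lem:primes}
If $q=p\ge67$, the conclusion of Lemma~\ref{lem:digits} also holds when each $Y_i$ contains an arithmetic progression of $(p-1)/2$ distinct elements.
\end{lemma}

\begin{proof}
Let $w=\lfloor(p+1)/4\rfloor$. Each $Y_i$ contains the sum of two translates of a progression of length~$w$. Convolving their indicator functions and rescaling, we get a function $\phi_i(y)=\sum_b\hat\phi_i(b)\omega^{by}$, supported on $Y_i$, with $\hat\phi_i(0)=1$ and $|\hat\phi_i(b)|\le1$. By Parseval's identity,
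\[
\sum_b|\hat\phi_i(b)|=\frac pw\le\frac{4p}{p-1}<\frac{\sqrt p}2 .
\]
The average of $\prod_i\phi_i((h^2)_{2i})$ over monic $h$ of degree $k$ equals
\[
\sum_{b_0,\dots,b_{k-1}}S_k(\theta)\prod_{i<k}\hat\phi_i(b_i),\qquad\text{where }\theta=\sum_{i<k}b_it^{-2i-1}.
\]
The term with $\theta=0$ is~$1$. In any other nonzero term, $\theta$ lies in the arc of a fraction of some height $d$ with $1\le d\le k$, and $|S_k(\theta)|=p^{-d/2}$. Two such values of $\theta$ with the same $d$ and the same $b_0,\dots,b_{d-1}$ have fractions at distance less than $p^{-2d}$. Thus they lie in the same arc, and are equal. The terms of height $d$ therefore have total absolute value at most $(p/w)^dp^{-d/2}<2^{-d}$. It follows that the average is nonzero, so some $h$ has the required digits.
\end{proof}

\subsection{Nim-values}

The formulas that result resemble Golomb's solution of the game whose moves are the sums of distinct powers of four~\cite{Golomb,Eppstein}.

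\begin{theorem}\label{thm:values}
Let $q=p^e$ be odd, and let the position $f$ have key digits $u_0,u_1,\dots$.
\begin{enumerate}
\item In the prime-field game, and in the unrestricted game with $q=p^2$, the nim-value of $f$ is $\sum u_ip^i$.
\item In the monic game, $f$ is cold if and only if every $u_i$ is even. Unless $q$ is a prime less than $67$, its nim-value is $\sum(u_i\bmod2)\,2^i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $r=p$ in the first case and $r=2$ in the second, and let $g(f)=\sum(u_i\bmod r)\,r^i$.

No move preserves $g$. Indeed, subtracting $ch^2$ with $\deg h=k$ subtracts $\ell(c)$ from $u_k$, modulo~$p$. In the prime-field game $\ell(c)=c\neq0$. When $q=p^2$, the nonzero elements of the kernel $\F_p\zeta$ of $\ell$ are nonsquares, so again $\ell(c)\ne0$. In the monic game the move is legal only if $u_k>0$, and then it changes the parity of~$u_k$.

Now let $0\le v<g(f)$, let $v_i$ be the base-$r$ digits of $v$, and let $k$ be the highest place in which $v$ and $g(f)$ differ. Put $c=(u_k\bmod r)-v_k$. Then $c\in L$ and $1\le c\le u_k$. For any monic $h$ of degree $k$, subtracting $ch^2$ is therefore legal, and it makes the digits of $g$ agree with those of $v$ in places $k$ and above. They also agree in a place $i<k$ provided that $\ell((h^2)_{2i})$ belongs to
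\[
Y_i=\bigl\{y\in\F_p:\bigl((u_i-cy)\bmod p\bigr)\bmod r=v_i\bigr\}.
\]
These sets are nonempty, so Lemma~\ref{lem:digits} supplies $h$ whenever $e\ge2$. In the monic game they are progressions of length $(p\pm1)/2$, so Lemma~\ref{lem:primes} supplies $h$ when $q=p\ge67$. In these cases $g$ is the nim-value.

Finally, in the monic game with $v=0$, each $Y_i$ has $(p+1)/2$ elements, and Lemma~\ref{lem:digits} applies for every odd~$q$. So the zero set of $g$ is an independent set into which every other position has a move.
\end{proof}

Some exception is needed in the last formula: for $q=3$, all moves from $t^2$ lead to cold positions, so its nim-value is~$1$. In the unrestricted game with $q=p^2$, the theorem shows that the first $N=q^{2n}$ positions have exactly $N^{1/4}$ different nim-values, each taken $N^{3/4}$ times.

\section{Density}

We now bound the size of an arbitrary independent set. Throughout this section $q\equiv1\pmod4$, as is automatic when $e$ is even. Then $-1$ is a square in $\F_q$, and the substitution $z\mapsto\sqrt{-1}\,z$ shows that every Gauss sum $G(\xi)$ is real. The letters $D$ and $E$ denote monic polynomials, and $P$ denotes a monic irreducible polynomial.

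\subsection{Weighting the squares}\label{sec:weights}

The Gauss sums in Lemma~\ref{lem:sum} can be negative, reflecting the possibility of avoiding squares by congruences. Following~\cite{FL,FLMMR}, we remove the negative signs by favoring squares with many divisors. Using the M\"obius function $\mu$ of $\F_q[t]$, define
\[
\Delta_\xi(E)=\sum_{D\mid E}\mu(E/D)\,G(D^2\xi),
\qquad
\gamma(\xi)=\sum_E\Delta_\xi(E)\,|E|^{-1/2}.
\]
The last sum is finite, as the next proof shows. We have $G(D^2\xi)=\sum_{E\mid D}\Delta_\xi(E)$ and $\gamma(0)=1$. Also, $\gamma(c\xi)=\gamma(\xi)$ for each nonzero square $c\in\F_q$, since $G$ has the same invariance.

\begin{lemma}\label{lem:positive}
If $\xi$ has height $d$, then
\[
\sum_E|\Delta_\xi(E)|\le\exp(5\sqrt d)
\qquad\text{and}\qquad
0<\gamma(\xi)\le\exp(5\sqrt d)\,q^{-d/4}.
\]
\end{lemma}

\begin{proof}
Let $Q$ be the denominator of $\xi$, and write $\xi=\sum_{P\mid Q}\xi_P$ in partial fractions. By the Chinese remainder theorem, $G(D^2\xi)=\prod_PG(D^2\xi_P)$.

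Fix $P$, let $P^l$ be the denominator of $\xi_P$, and put $\rho=|P|^{-1/2}$ and $j=\lceil l/2\rceil$. By a change of variable, $G(D^2\xi_P)$ depends only on the exponent $v$ of $P$ in~$D$. Call it $G_v$, and put $G_{-1}=0$. These numbers are real, with $|G_v|=\rho^{l-2v}$ for $0\le v<j$ and $G_v=1$ for $v\ge j$. The value $\Delta_\xi(E)$ vanishes if $E$ has an irreducible factor not dividing~$Q$. Otherwise it is the product, over $P\mid Q$, of the differences $G_v-G_{v-1}$, where $v$ is the exponent of $P$ in~$E$. So both sums in the lemma are products over $P\mid Q$.

As $\rho^2\le1/5$, the factor of the first sum at $P$ is
\[
\sum_{v=0}^j|G_v-G_{v-1}|\le1+2(\rho+\rho^3+\cdots)\le1+\tfrac52\rho .
\]
The factor of $\gamma(\xi)$ at $P$ is
\[
\sum_{v=0}^j(G_v-G_{v-1})\rho^v=\rho^j+(1-\rho)\sum_{v=0}^{j-1}G_v\rho^v .
\]
The second term has absolute value at most $(1-\rho)\sum_{v=0}^{j-1}\rho^{l-v}<\rho^{l-j+1}\le\rho^j$. Hence this factor is positive. It is at most $\rho^j+\rho^{l-j+1}$, which is at most $(1+\rho)\rho^{l/2}=(1+\rho)|P^l|^{-1/4}$ whether $l$ is even or odd.

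It remains to bound $\prod_{P\mid Q}(1+\frac52|P|^{-1/2})$. There are at most $q^s$ monic irreducibles of degree at most $s$, so the $i$th smallest irreducible factor of $Q$ has $|P|\ge i$. There are at most $d$ factors. Thus $\sum_{P\mid Q}|P|^{-1/2}\le2\sqrt d$, and the product is at most $\exp(5\sqrt d)$.
\end{proof}

We can realize the coefficients $\gamma(\xi)$ by a signed combination of squares, with an error that decays exponentially in the degree. Put
\[
\eps_k=5\exp(5\sqrt k)\,q^{-(k+1)/8}.
\]

\begin{lemma}\label{lem:weight}
For every $k\ge0$ there is a linear combination $W_k(\theta)$ of the functions $\psi(\theta h^2)$, with $h$ monic of degree $k$, such that for all $\theta\in\T$,
\[
\Bigl|W_k(\theta)-\sum_{\xi\in\Fr_k}\gamma(\xi)J_k(\theta-\xi)\Bigr|\le\eps_k .
\]
\end{lemma}

\begin{proof}
Let $m=\lfloor k/4\rfloor$. Put $\lambda_D=|D|^{-1/2}$ when $\deg D=m$, and $\lambda_D=(1-\sqrt q)|D|^{-1/2}$ when $\deg D<m$. For $E$ of degree $s\le m$, the sum of $\lambda_D$ over the multiples $D$ of $E$ of degree at most $m$ telescopes:
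\begin{equation}\label{eq:lambda}
\sum_{D:\,E\mid D}\lambda_D=q^{-s}\Bigl(q^{m/2}+(1-\sqrt q)\sum_{d=s}^{m-1}q^{d/2}\Bigr)=|E|^{-1/2}.
\end{equation}
Define
\[
W_k(\theta)=\sum_{\deg D\le m}\lambda_D\,S_{k-\deg D}(D^2\theta),
\]
which is a combination of the required form. We claim that, for $D$ of degree $d\le m$,
\begin{equation}\label{eq:dilate}
\Bigl|S_{k-d}(D^2\theta)-\sum_{\xi\in\Fr_k}G(D^2\xi)J_k(\theta-\xi)\Bigr|\le2q^{d-(k+1)/2}.
\end{equation}

By Lemma~\ref{lem:sum} and the disjointness of the arcs, each of the two quantities being compared has at most one nonzero term. We show that if either exceeds $q^{d-(k+1)/2}$ in absolute value, then they are equal. Note that $J_{k-d}(D^2\beta)=J_k(\beta)$ when $|\beta|<q^{-2k}$.

If the first quantity is this large, then $D^2\theta=\xi'+\beta'$ modulo polynomials, where $\xi'$ has height at most $k-2d$ and $|\beta'|<q^{2d-2k}$. Put $\beta=\beta'/D^2$. Then $\xi=\theta-\beta$ is a fraction of height at most $k$, with $D^2\xi=\xi'$ modulo polynomials, and both quantities equal $G(\xi')J_k(\beta)$. If the second quantity is this large, then $\theta=\xi+\beta$ with $|\beta|<q^{-2k}$, where $D^2\xi$ has height at most $k-2d$. Lemma~\ref{lem:sum} then gives $S_{k-d}(D^2\theta)=G(D^2\xi)J_k(\beta)$. This proves~\eqref{eq:dilate}.

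Multiply \eqref{eq:dilate} by $|\lambda_D|$ and sum over $D$. Since
\[
\sum_D|\lambda_D|\,|D|=q^{3m/2}+(\sqrt q-1)\sum_{d=0}^{m-1}q^{3d/2}\le2q^{3m/2},
\]
the total error is at most $4q^{3m/2-(k+1)/2}\le4q^{-(k+1)/8}$. By \eqref{eq:lambda}, the coefficient of $J_k(\theta-\xi)$ in the resulting approximation to $W_k$ is
\[
\sum_D\lambda_DG(D^2\xi)=\sum_{\deg E\le m}\Delta_\xi(E)|E|^{-1/2}.
\]
By Lemma~\ref{lem:positive}, this differs from $\gamma(\xi)$ by at most $\exp(5\sqrt k)\,q^{-(m+1)/2}\le\exp(5\sqrt k)\,q^{-(k+1)/8}$. At most one $\xi$ contributes for each $\theta$, so the two errors add up to at most~$\eps_k$.
\end{proof}

\subsection{Blocks}

A \emph{$k$-block} is a set of $q^{2k}$ consecutive positions obtained by fixing the coefficients of $t^i$ for all $i\ge2k$. For a finite set $A$ of positions, let $\hat A(\theta)=\sum_{f\in A}\psi(\theta f)$, and define
\[
\langle A,A'\rangle_k=\sum_{\xi\in\Fr_k}\gamma(\xi)\,\overline{\hat A(\xi)}\,\hat A'(\xi),
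\qquad \|A\|_k^2=\langle A,A\rangle_k .
\]
Because $\gamma$ is positive, this represents sets by vectors in an inner product space, with disjoint unions corresponding to sums. The term $\xi=0$ shows that
\begin{equation}\label{eq:size}
|A|^2\le\|A\|_k^2 .
\end{equation}
We need two more properties. The first is that, between suitable pairs of blocks, sets without a square difference are almost orthogonal.

\begin{lemma}\label{lem:orth}
Let $c$ be a nonzero square in $\F_q$. Let $A'$ be a subset of a $k$-block, and let $A$ be a subset of the translate of that block by $ct^{2k}$. If no difference $f-f'$ with $f\in A$ and $f'\in A'$ is a square, then
\[
|\langle A,A'\rangle_k|\le\eps_k\,q^{2k}\sqrt{|A|\,|A'|}.
\]
\end{lemma}

\begin{proof}
Dividing both sets by $c$ preserves their inner product, so we may assume $c=1$. As no difference is a square,
\[
\int_\T\overline{\hat A(\theta)}\,\hat A'(\theta)\,W_k(\theta)\,d\theta=0 .
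\]
Replace $W_k$ by its approximation from Lemma~\ref{lem:weight}. By the Cauchy--Schwarz inequality and Parseval's identity, this changes the integral by at most $\eps_k\sqrt{|A|\,|A'|}$. Every difference $f-f'$ is monic of degree $2k$, so for $|\beta|<q^{-2k}$ we have
\[
\overline{\hat A(\xi+\beta)}\,\hat A'(\xi+\beta)=\overline{\hat A(\xi)}\,\hat A'(\xi)\,\psi(-\beta t^{2k}).
\]
The last factor cancels $J_k(\beta)$. The new integral is therefore exactly $q^{-2k}\langle A,A'\rangle_k$.
\end{proof}

The second property is that little is lost in passing from one norm to the next.

\begin{lemma}\label{lem:next}
If $A$ lies in a $(k+1)$-block, then $\|A\|_{k+1}^2\le\|A\|_k^2+\eps_{k+1}\,q^{2k+2}|A|$.
\end{lemma}

\begin{proof}
The function $|\hat A|$ is constant on each of the disjoint arcs $|\theta-\xi|<q^{-2k-2}$ with $\xi\in\Fr_{k+1}$. So Parseval's identity gives $\sum_{\xi\in\Fr_{k+1}}|\hat A(\xi)|^2\le q^{2k+2}|A|$. The terms of $\|A\|_{k+1}^2$ that are absent from $\|A\|_k^2$ have height $k+1$, and for them Lemma~\ref{lem:positive} gives $\gamma(\xi)\le\eps_{k+1}$.
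\end{proof}

For a given game, let $B_k$ be the least number such that
\[
\|A\|_k^2\le B_k\,q^{2k}|A|
\]
for every independent subset $A$ of a $k$-block. Then $B_0=1$, and by \eqref{eq:size} an independent set has density at most $B_k$ in each $k$-block. It is this quantity, rather than the density itself, that we bound by induction.

\subsection{Optimality of the cold positions}

In the monic and prime-field games, the digits $0,\dots,q-1$ can be split into intervals, which we call \emph{groups}, such that $a-a'\in L$ whenever $a>a'$ are in the same group. In the prime-field game the groups are the cosets of~$\F_p$. In the monic game they are the pairs $\{a,a+1\}$ with $\ell(a)\in\{0,2,\dots,p-3\}$, together with the single digits having $\ell(a)=p-1$. By Theorem~\ref{thm:values}, a position $f$ is cold exactly when each coefficient $f_{2i}$ is the first digit of its group. So the cold positions use one digit from each group. Orthogonality will show that using several gains almost nothing.

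\begin{theorem}\label{thm:main}
Consider either the monic game with $q\equiv1\pmod4$ and $q>256$, or the prime-field game with $e\ge10$ even. Put $r=2$ in the first case and $r=p$ in the second, and let $C$ be the set of cold positions. For every $N$, every independent set $A\subseteq[0,N)$ satisfies
\[
|A|\le K\,|C\cap[0,N)|,\qquad\text{where}\quad K=1+\sum_{k\ge0}r^{k+1}\eps_k=1+O(rq^{-1/8}).
\]
\end{theorem}

\begin{proof}
The ratio $rq^{-1/8}$ is at most $2\cdot257^{-1/8}<1$ in the first case, and at most $3^{-1/4}$ in the second. So the series $\sum_kr^{k+1}\eps_k=5\sum_k\exp(5\sqrt k)(rq^{-1/8})^{k+1}$ converges and is $O(rq^{-1/8})$.

Let $\alpha$ be the number of groups, and put $\kappa=q/\alpha$. Each group has at most $r$ elements, so $\kappa\le r$. Define a \emph{$k$-cluster} by fixing the coefficients of $t^i$ for all $i>2k$ and requiring the coefficient of $t^{2k}$ to lie in a given group. Each $k$-cluster is a union of at most $r$ $k$-blocks, and each $(k+1)$-block is a disjoint union of $q\alpha$ $k$-clusters.

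Let $X$ be an independent subset of a $k$-cluster, and split it into sets $X_a$ according to the coefficient $a$ of~$t^{2k}$. If $a>a'$, a square difference between an element of $X_a$ and an element of $X_{a'}$ would be a legal move. So Lemma~\ref{lem:orth} applies to each pair of these sets, and
\begin{equation}\label{eq:cluster}
\|X\|_k^2\le\sum_a\|X_a\|_k^2+\eps_kq^{2k}\sum_{a\ne a'}\sqrt{|X_a|\,|X_{a'}|}\le B'_k\,q^{2k}|X|,
\end{equation}
where $B'_k=B_k+(r-1)\eps_k$.

If instead $X$ is an independent subset of a $(k+1)$-block, we apply \eqref{eq:cluster} to its intersections with the $q\alpha$ clusters. By the Cauchy--Schwarz inequality,
\[
\|X\|_k^2\le q\alpha\,B_k'\,q^{2k}|X|=\kappa^{-1}B'_k\,q^{2k+2}|X|.
\]
Lemma~\ref{lem:next} now gives $B_{k+1}\le B'_k/\kappa+\eps_{k+1}$, so that $B'_{k+1}\le B'_k/\kappa+r\eps_{k+1}$. Since $B'_0\le1+r\eps_0$, induction yields
\[
\kappa^kB'_k\le1+r\sum_{j=0}^k\kappa^j\eps_j\le K .
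\]
By \eqref{eq:size} and \eqref{eq:cluster}, an independent subset of a $k$-cluster therefore has at most $K\kappa^{-k}q^{2k}=K(q\alpha)^k$ elements.

Finally, increase $N$ to the first cold position that is at least~$N$. This does not change $C\cap[0,N)$. Classify the positions below $N$ by the highest coefficient in which they differ from~$N$. As each even-indexed coefficient of $N$ begins a group, the positions for which this coefficient has index $2k$ or $2k+1$ form a disjoint union of $k$-clusters. In each of these clusters, the even-indexed coefficients above $t^{2k}$ are those of the cold position~$N$, so the cluster contains exactly $(q\alpha)^k$ cold positions. Summing over the clusters proves the theorem.
\end{proof}

In the prime-field game $L=-L$, so independence does not depend on how the polynomials are ordered, and the theorem becomes a statement about difference sets. For $p=3$ we have $L=\{1,-1\}$, and a set is independent exactly when no two of its elements differ by the square of a monic polynomial.

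\begin{corollary}\label{cor:sharp}
Let $q=p^e$, with $p$ odd and $e\ge10$ even, and let $N=q^{2n}$. The largest set of polynomials in $\F_q[t]$ of degree less than $2n$, no two differing by a nonzero square with leading coefficient in $\F_p$, has size between
\[
N^{1-1/(2e)}\qquad\text{and}\qquad\bigl(1+O(pq^{-1/8})\bigr)N^{1-1/(2e)}.
\]
For $p=3$, these bounds apply to the largest set in which no two elements differ by the square of a monic polynomial.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:values}, there are $N/p^n=N^{1-1/(2e)}$ cold positions below~$N$. They form such a set, and Theorem~\ref{thm:main} gives the upper bound.
\end{proof}

Under the same hypotheses, any partition of these polynomials into independent sets needs at least $p^n/K$ parts. The nim-values give a partition into $p^n$ parts, so they are a nearly optimal coloring.

The factor $K$ cannot be replaced by $1$ in the prime-field game. To see this, take $N=q^2+1$, so that the last position is~$t^2$, which is not cold. The positions below $t^2$ are divided into cosets of $\F_p$, with no moves between different cosets and one cold position in each. The moves from $t^2$ lead to the polynomials $-2at-a^2$ for $a\in\F_q$, which lie in distinct cosets. Choosing from every coset an element not of this form, and adding $t^2$, gives an independent set with one more element than the cold set.

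\subsection{Unrestricted squares}

For the unrestricted game, the errors $\eps_k$ dominate the recurrence. We no longer get a matching bound, but we do get an exponent that is independent of~$q$. In place of groups we use the eigenvalue bound of Hoffman and Lov\'asz~\cite{Lovasz}.

\begin{theorem}\label{thm:all}
Let $q\equiv1\pmod4$ and $N=q^{2n}$. A set of polynomials in $\F_q[t]$ of degree less than $2n$, no two differing by a nonzero square, has size $O\bigl(\exp(5\sqrt n)\,N^{15/16}\bigr)$.
\end{theorem}

\begin{proof}
These sets are independent in the unrestricted game, whose constants $B_k$ we now bound. Let $M$ be the adjacency matrix of the Paley graph, which joins two elements of $\F_q$ when their difference is a nonzero square. It has eigenvalue $(q-1)/2$ on the all-ones vector $\mathbf1$, and its other eigenvalues are $(-1\pm\sqrt q)/2$. Hence
\[
\sqrt q\,I+\frac{2\sqrt q}{\sqrt q+1}\,M-\mathbf1\mathbf1^{\mathsf T}
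\]
is positive semidefinite. Let $X$ be an independent set whose members agree in all coefficients above $t^{2k}$, and split it into sets $X_a$ by the coefficient of~$t^{2k}$. Pairing the displayed matrix with the Gram matrix of the $X_a$, and using Lemma~\ref{lem:orth}, we get
\[
\|X\|_k^2\le\sqrt q\sum_a\|X_a\|_k^2+2\sum_{a,a'}M_{aa'}|\langle X_a,X_{a'}\rangle_k|
\le(\sqrt q\,B_k+q\eps_k)\,q^{2k}|X|.
\]
An independent subset of a $(k+1)$-block is a disjoint union of $q$ such sets. The Cauchy--Schwarz inequality and Lemma~\ref{lem:next} thus give $B_{k+1}\le q^{-1/2}B_k+\eps_k+\eps_{k+1}$. Therefore
\[
B_n\le q^{-n/2}+10\exp(5\sqrt n)\,q^{-n/8}\sum_{j\ge0}q^{-3j/8}=O\bigl(\exp(5\sqrt n)\,N^{-1/16}\bigr).\qedhere
\]
\end{proof}

\section{Conclusions}

We have solved several carry-free forms of subtract-a-square. Their cold positions obey exactly the kind of digit rule that experiments suggest for the integers. For monic squares over large fields of order $1$ modulo~4, and for the prime-field game with $e\ge10$, no independent set is larger than the greedy one by more than a constant factor. The congruence condition on $q$, which makes Gauss sums real, is the same one that Eppstein observed on the bases in his experiments. However, we have proved nothing about the integer game, where the density of the cold positions remains open. Our evaluation uses the fact that the leading coefficient of a polynomial both determines its order and restricts whether it is a square, and the integers have no such digit.

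Some questions also remain without carries. For $p>3$, forbidding monic square differences in both directions is slightly stronger than independence in the monic game. For that problem, key digits in $\{0,2,\dots,p-3\}$ give density $((p-1)/2p)^n$ in degrees less than $2n$, while Theorem~\ref{thm:main}, when it applies, gives the upper bound $K((p+1)/2p)^n$. Is the lower bound the truth? Does Theorem~\ref{thm:main} hold for $q\equiv3\pmod4$? What are the cold positions of the unrestricted game over $\F_5$? Finally, for $q=p^2$, are the $N^{3/4}$ cold positions of the unrestricted game essentially as numerous as possible, as a conjecture of Naslund~\cite{Naslund} would imply?

\end{document}
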